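# Wait-Free Byzantine Machine Learning (SGD with any number of faults)

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-resilient parameter servers for asynchronous stochastic gradient descent (SGD) have so far relied on trusted data, or on an honest majority that keeps up with the attackers. We introduce *Omurtag*, which needs neither. It never makes one worker wait for another, and it tolerates any number of Byzantine workers, even if the adversary chooses the delays after reading the gradients in transit. Since the server cannot know who is honest, it lets training fork. We prove that, with high probability, all honest workers stay on one branch and receive exactly the same $\varepsilon$-stationary model. As $\varepsilon\to0$, they compute at most $(2+o(1))K\Delta\sigma^2/\varepsilon^4$ gradients in total, where $K$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the variance. This is the classical bound for fault-free sequential SGD, constant included. An anytime version converges almost surely, with no error floor. It also gives the server a single convergent model when $f$ of the $n$ workers are Byzantine and $n\ge2f+1$, which is optimal. The bound on the number of gradients requires $\varepsilon$ to be polynomially small in $1/n$, with a large exponent. We show that some polynomial restriction is necessary.

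## 1. Introduction

Large models are commonly trained by many workers that send stochastic gradients to a parameter server. Such a system has to cope with slow workers, and with *Byzantine* workers, which may send anything. Robust aggregation (Blanchard et al., 2017) handles the second problem by comparing the gradients of many workers. It therefore has to wait for them, which aggravates the first.

Kardam (Damaskinos et al., 2018) was the first SGD scheme to address both problems. Its main theorems state almost sure convergence under unbounded delays and give a rate for nonconvex costs. They have three limitations.

- They require $n>3f+1$.
- Kardam's frequency filter lets any $f$ workers supply at most $f$ out of $2f+1$ consecutive updates, so fast honest workers are held back by slow ones. Whether this is too harsh was left open.
- The bound on the squared gradient norm contains terms, among them the full variance, that do not decrease with time.

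Later asynchronous servers use trusted data (Xie et al., 2020), assume that most delivered updates are honest (Dahan & Levy, 2024), or make progress depend on hearing from many workers (Yang & Li, 2023; Otsuka et al., 2026).

Removing all of these conditions looks impossible at first, because a server that hears from only one worker cannot tell whether that worker is honest. The server can, however, return different models to different workers. Running a separate SGD for each worker tolerates every attack, but it multiplies the cost by the number of honest workers and leaves them with different models. The difficulty is to make the honest workers share one computation when none of them can be identified and any of them may fall silent.

We show that this can be done at no asymptotic cost. Omurtag is wait-free and tolerates every $f\le n-1$ without knowing $f$. Under any schedule, with probability $1-o(1)$, the honest workers obtain the same $\varepsilon$-stationary model after computing at most

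$$(2+o(1))\,K\Delta\sigma^2/\varepsilon^4$$

gradients in total, discarded ones included (Theorem 1). The anytime version satisfies, almost surely,

$$\limsup_{T\to\infty}\sqrt T\,\|\nabla Q(\hat x_T)\|^2\le\sqrt{8K\Delta\sigma^2},$$

where $Q$ is the cost and $\hat x_T$ is the most advanced model held by an honest worker after $T$ honest gradients. It also meets Kardam's single-model definition of resilience whenever $n\ge2f+1$ (Theorem 2). Our assumptions on the cost and the noise follow from Kardam's.

The result is asymptotic: its lower-order terms are large polynomials in $n$, and we make no practical claim. Section 4 shows that a polynomial dependence on $n$ cannot be avoided.

## 2. Computing Model

A reliable server communicates with $n$ workers and knows the sender of each message. An unknown nonempty set $H\subseteq[n]$ of workers is honest. A *request* is a model $x\in\mathbb R^d$, and each worker holds at most one request at a time. An honest worker replies with a stochastic gradient $G(x,\xi)$, drawn with fresh randomness when the request is issued. A Byzantine worker replies with any vector.

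An adversary decides when each worker joins, which reply is delivered next, and what the Byzantine replies are. It knows $Q$ and the whole past, including the server's coin tosses and all undelivered replies. It does not know future coin tosses. It may delay a reply forever. A worker is *live* if it joins and each of its replies is eventually delivered.

**Definition 1** (Wait-freedom and work). *A scheme is wait-free if, whenever a worker joins or its reply is delivered, the server immediately gives it a new request or a final model, and no worker receives infinitely many requests without a final model. We say that the worker decides that model. The work of an execution is the total number of requests issued to honest workers.*

Work controls time. If all workers join at time $0$ and honest worker $j$ answers each request within time $\tau_j$, then work $T$ implies an honest decision by time $T/\sum_{j\in H}\tau_j^{-1}$.

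Let $\mathbb B=\{x:\|x\|\le D\}$, with $D\in(0,\infty]$, contain the initial model $x_0$, and let $\Pi$ be the projection onto $\mathbb B$. The server knows $D$ and the positive constants below. Assumptions 1–3 concern honest workers and $x\in\mathbb B$.

**Assumption 1** (Unbiased estimator). $\mathbb E\,G(x,\xi)=\nabla Q(x)$.

**Assumption 2** (Bounded variance). $\mathbb E\|G(x,\xi)-\nabla Q(x)\|^2\le\sigma^2$.

**Assumption 3** (Fourth moment). $\mathbb E\|G(x,\xi)-\nabla Q(x)\|^4\le\nu\sigma^4$.

**Assumption 4** (Smoothness). $\nabla Q$ is $K$-Lipschitz on $\mathbb R^d$, and $Q(x_0)-\inf Q\le\Delta$.

**Assumption 5** (Horizon). $\langle x,\nabla Q(x)\rangle\ge0$ whenever $\|x\|\ge D$.

The five assumptions of Damaskinos et al. imply these, with our $\sigma^2$ equal to their $d\sigma^2$. In particular, their moment growth condition bounds the fourth moment on any bounded ball. If Assumptions 1–3 hold everywhere, one can take $D=\infty$, and Assumption 5 is void.

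**Definition 2** (Byzantine resilience). *A scheme that runs forever is worker-resilient if, almost surely, $\nabla Q$ tends to zero along the successive decisions of every live honest worker. It is server-resilient if the server publishes one sequence of models along which $\nabla Q$ tends to zero almost surely.*

The second notion is that of Damaskinos et al. Our benchmark for work is fault-free sequential SGD. Its classical guarantee after $T$ gradients is a mean squared gradient norm of at most $(1+o(1))\sqrt{2K\Delta\sigma^2/T}$ (Ghadimi & Lan, 2013). This reaches $\varepsilon^2$ at $T=(2+o(1))W$, where

$$W=K\Delta\sigma^2/\varepsilon^4 .$$

## 3. Omurtag

Omurtag¹ has three components. The *dampening* component runs a phase of SGD with one weight per worker. The *filtering* component has each worker audit that phase. The *forking* component separates workers whose audits disagree.

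¹ Omurtag, a Bulgarian khan who ruled after Kardam and Krum, made peace with the Byzantines.

Throughout, $O(\cdot)$ hides absolute constants, and $q_0$ is a sufficiently large absolute constant. Fix an integer $q$ and an accuracy $\varepsilon>0$ such that

$$q\ge\max\{n,\nu,q_0\},\qquad \varepsilon^2\le q^{-60}\min\{\sigma^2,K\Delta\}.\tag{1}$$

| Parameter | Meaning |
|---|---|
| $\gamma=\varepsilon^2/(K\sigma^2)$ | Learning rate. |
| $M=\lceil\sigma^2/(q^2\varepsilon^2)\rceil$ | Gradients per epoch (model update). |
| $S=\lceil K\Delta/(q^9\varepsilon^2)\rceil$, $L=MS$ | Epochs and gradients per phase. |
| $r=\lceil\sigma^2/(q^6\varepsilon^2)\rceil$ | Batch size of an audit. |
| $\zeta=q^{-6}$, $\eta=q^{-9}$ | Tolerance and accuracy of an audit. |
| $J=q^7$, $E=q^{13}$ | Limits on strikes and on successive phases. |

**Table 1: The parameters of Omurtag.**

By (1),

$$M\ge q^{58},\quad S\ge q^{51},\quad \frac{q^2}2\le\frac{\sigma^2}{M\varepsilon^2}\le q^2,\quad 1\le\frac{q^{11}L}{W}\le1+O(1/q),\quad Sr\le\frac{4W}{q^{15}}.\tag{2}$$

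### 3.1. Dampening Component

A *phase* starts from a model $x_1\in\mathbb B$, uses fixed weights $w\in[0,1]^n$, and consists of $S$ epochs. During epoch $s$, every participating worker that becomes free is sent $x_s$. Its reply is *accepted* if it is delivered before the epoch ends, and dropped otherwise. The epoch ends after $M$ accepted replies, which may all come from one worker.

Let $k_{sj}$ be the number of replies accepted from worker $j$ in epoch $s$, and let $y_{sj}$ be their sum. The update is

$$x_{s+1}=\Pi\Big(x_s-\gamma\sum_jw_jy_{sj}\Big).$$

After epoch $S$ the phase is *closed*, and the server draws a uniform index $I\in[S]$.

Write $\nabla_s=\nabla Q(x_s)$. We describe a closed phase by

$$c_j=\frac1L\sum_sk_{sj},\qquad a_j=\frac1{L\varepsilon^2}\sum_s\langle\nabla_s,y_{sj}\rangle,\qquad m_j=\frac1{L\varepsilon^2}\sum_sk_{sj}\|\nabla_s\|^2,$$

$$B_{ij}=\frac1{L\sigma^2}\sum_s\langle y_{si},y_{sj}\rangle,\qquad \pi=\frac{\|\nabla_I\|}{\varepsilon}.$$

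For $A\subseteq[n]$, let $c_A=\sum_{j\in A}c_j$ and $m_A=\sum_{j\in A}m_j$, and let $\mathbf 1_A$ be the indicator vector of $A$. Put $\bar m=\sum_jm_j=\sum_s\|\nabla_s\|^2/(S\varepsilon^2)$. The *utility* of a weight vector $v$ is

$$U(v)=\langle a,v\rangle-\tfrac12v^\top Bv .$$

It is concave, because $B$ is positive semidefinite.

**Lemma 1** (Descent). *Every closed phase satisfies $Q(x_1)-Q(x_{S+1})\ge(\Delta L/W)\,U(w)$.*

*Proof.* By Assumption 5, $Q$ is nondecreasing along rays outside $\mathbb B$, so $Q(\Pi x)\le Q(x)$. With $y_s=\sum_jw_jy_{sj}$, smoothness gives

$$Q(x_s)-Q(x_{s+1})\ge\gamma\langle\nabla_s,y_s\rangle-\tfrac12K\gamma^2\|y_s\|^2 .$$

Sum over $s$, and use $\gamma L\varepsilon^2=K\gamma^2L\sigma^2=\Delta L/W$. □

The weights are there because Byzantine workers can copy honest gradients in transit. Each copy looks correct on its own, but together the copies inflate the noise. The off-diagonal entries of $B$ record this effect.

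### 3.2. Filtering Component

Define the *size* of a closed phase by

$$X=\|a\|_1+\|m\|_1+\operatorname{tr}B,\qquad\text{and put}\qquad Z=q^2+X .$$

**Definition 3** (Verdict). *The exact verdict of a closed phase is $V^*=(u,b,\varphi,\pi)\in\mathbb R^{2n+2}$, where*

$$u_j=\frac{a_j-m_j/4-B_{jj}/2}{Z},\qquad b=\frac{a-Bw}{Z},\qquad\varphi=\frac{U(w)}Z .$$

Dividing by $Z$ keeps $u$, $b$ and $\varphi$ bounded, however large the replies are. In particular, $\|Bw\|\le\sqrt n\operatorname{tr}B$ gives $\|b\|\le\sqrt n$. All the numerators have absolute value at most $nZ$ in each coordinate.

**Audit.** The server knows $B$, but not $a$, $m$ or $\pi$. To audit a closed phase, a worker is asked, one request at a time, for two batches of $r$ gradients at each of $x_1,\dots,x_S$, and for $Sr$ gradients at $x_I$. Let $g_s$, $g'_s$ and $g$ be the respective batch means. The server computes

$$\hat a_j=\frac1{L\varepsilon^2}\sum_s\langle g_s,y_{sj}\rangle,\qquad\hat m_j=\frac1{L\varepsilon^2}\sum_sk_{sj}\langle g_s,g_s'\rangle,\qquad\hat\pi=\frac{\|g\|}\varepsilon .$$

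The *worker's verdict* $V$ is obtained by substituting these estimates in Definition 3, including in $Z$.

**Lemma 2** (Accurate audits). *Given the past at the start of an honest worker's audit, the probability that it completes the audit with $\|V-V^*\|_\infty>\eta$ is $O(q^{-18})$.*

*Proof.* The query points are fixed at the start, so we may regard all the samples as drawn, independently, whether or not the audit is completed. Each mean of $r$ gradients has variance at most $\sigma^2/r\le q^6\varepsilon^2$. The estimates $\hat a$ and $\hat m$ are unbiased, and by (2),

$$\operatorname{Var}\hat a_j\le\frac{q^6\sigma^2B_{jj}}{L\varepsilon^2}\le\frac{q^8B_{jj}}S .$$

Independence gives $\operatorname{Var}\langle g_s,g'_s\rangle\le2q^6\varepsilon^2\|\nabla_s\|^2+q^{12}\varepsilon^4$. Since $\sum_jk_{sj}^2\le M^2$,

$$\sum_j\operatorname{Var}\hat m_j\le(2q^6\bar m+q^{12})/S .$$

The $2n$ variances thus sum to at most $q^{12}Z/S\le q^{-39}Z$. By Cauchy–Schwarz, the error $\theta=(\|\hat a-a\|_1+\|\hat m-m\|_1)/Z$ satisfies $\mathbb E\theta^2\le2q^{-38}$. Hence $\theta\le q^{-10}/4$ except with probability $32q^{-18}$.

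On that event, the substitution changes $Z$ and each numerator by at most $\theta Z$. Each ratio therefore changes by at most $2\theta+2n\theta\le\eta$. Finally, $\mathbb E(\hat\pi-\pi)^2\le q^6/S$, so $|\hat\pi-\pi|>\eta$ has probability at most $q^{-27}$. □

**Applying a verdict.** A *state* consists of a starting model, a weight vector, and a strike counter for each worker. A verdict $(\tilde u,\tilde b,\tilde\varphi,\tilde\pi)$ on a closed phase determines the next state. If $\tilde\pi\le1+\zeta$, the next state is *terminal*, with model $x_I$. Otherwise it is obtained as follows.

1. If $\tilde\varphi>\zeta$, the phase is *kept*, and the next starting model is $x_{S+1}$. If not, it is $x_1$.
2. The next weight vector is the projection of $w+\zeta\tilde b$ onto $[0,1]^n$.
3. Every worker $j$ with $\tilde u_j<-2\zeta$ receives a strike.

### 3.3. Forking Component

The server maintains a tree of states. The root has model $x_0$, all weights equal to $1$, and no strikes. Each nonterminal node of depth less than $E$ hosts one phase. Every node other than the root has a *label*, which is a verdict on its parent's phase, and a *radius*.

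Workers join at the root. The server handles a worker that arrives at a node as follows.

1. If the node is terminal, the worker decides its model.
2. Otherwise, if the node has depth $E$ or records $J$ strikes against the worker, the worker *gives up* and decides $x_0$.
3. Otherwise, the worker takes part in the node's phase as long as that phase is open. It then audits the phase, which yields a verdict $V$.
4. The worker moves to the oldest child whose label $\tilde V$ and radius $\rho$ satisfy $\|V-\tilde V\|_\infty\le\rho$.
5. If there is no such child, the server creates one and moves the worker there. Its label is $V$, and its state is obtained by applying $V$. Its radius is $\rho=\zeta(1-Y/q)$, where $Y$ is a fresh exponential variable of mean $1$.

A worker can close a phase alone, and it receives at most $E(L+3Sr)$ requests. Omurtag is therefore wait-free in every execution.

**Definition 4** (True path). *The root is true. The true child of a true node is its oldest child, if any, whose label and radius satisfy $\|V^*-\tilde V\|_\infty\le\rho$, where $V^*$ is the exact verdict of the node's phase.*

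The true nodes form a path, which the server does not know. Whether a node is true is determined when it is created. Since $\rho\le\zeta$, the label of a true child satisfies

$$\|\tilde V-V^*\|_\infty\le\zeta,\tag{3}$$

even if a Byzantine worker created it.

The danger is a label whose ball contains some honest verdicts but not others. The radius is drawn after the label is fixed, so an attacker who tries this is much more likely to fork itself off.

**Lemma 3** (Honest workers stay together). *With probability $1-O(1/q)$, honest workers visit only true nodes.*

*Proof.* Call *trial* the creation of a child of a true node that has no true child yet. At most $E$ trials produce a true node. Every other trial takes its creator off the true path forever, so there are at most $n$ of them.

Condition on the past of a trial, including the label, and put $\delta=\|\tilde V-V^*\|_\infty$. Call the trial a *miss* if $\rho<\delta-\eta$, a *capture* if $\rho\ge\delta+\eta$, and *ambiguous* otherwise. The function

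$$F(t)=\Pr(\rho<t)=\min\{1,e^{q(t/\zeta-1)}\}$$

satisfies $F(t+2\eta)\le e^{2/q^2}F(t)$ for every $t$. Therefore, conditionally,

$$\Pr(\text{ambiguous})\le(e^{2/q^2}-1)\Pr(\text{miss}).$$

A miss does not produce a true node, so there are at most $n$ misses. Summing over trials, the expected number of ambiguous ones is $O(n/q^2)=O(1/q)$.

The probability that some trial draws a negative radius is at most $(E+n)e^{-q}$. By Lemma 2, the probability that some honest verdict at a true node is farther than $\eta$ from the exact one is $O(nEq^{-18})$. Both are $O(1/q)$.

Suppose that none of these three events occurs, and consider an honest worker that finishes an audit at a true node. Its verdict lies outside the ball of every miss and inside the ball of a capture. If a true child exists, it is a capture and all its older siblings are misses, so the worker enters it.

Otherwise all existing children are misses, and the worker creates a new one. This trial has $\delta\le\eta$ and $\rho\ge0$, so it is not a miss. It is thus a capture, and the new child is true. □

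### 3.4. Convergence

The next lemma controls the honest replies, even though the adversary chooses which of them are dropped after seeing them. It is the only place where Assumption 3 is used. Its proof is in the supplementary material.

**Lemma 4** (Honest contributions). *With probability $1-O(1/q)$, every closed phase at a true node satisfies*

$$a_j\ge m_j-\zeta(1+\bar m)/2\qquad\text{for all }j\in H,\tag{4}$$

$$\mathbf 1_A^\top B\mathbf 1_A\le(1+1/q)\,c_A+8m_A/q+\zeta\qquad\text{for }A=H\text{ and for }A=\{j\},\ j\in H.\tag{5}$$

Call a phase at a true node *passed* if that node has a nonterminal true child. A closed phase is *flat* if $\|\nabla_s\|<\varepsilon$ for more than $\zeta S$ indices $s\in[S]$. Every epoch has $M$ accepted replies, so a closed phase that is not flat satisfies

$$m_A\ge c_A-\zeta\quad\text{for all }A\subseteq[n],\qquad\text{and in particular}\quad\bar m\ge1-\zeta.\tag{6}$$

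A passed phase is *regular* if it is not flat and the label of its true child gives no strike.

**Lemma 5** (Few irregular phases). *With probability $1-O(1/q)$, no true node records $J$ strikes against an honest worker, and only $O(q^8)$ passed phases are not regular.*

*Proof.* Flatness is determined before $I$ is drawn. A flat phase has $\pi<1$ with conditional probability at least $\zeta$, and then (3) makes any true child terminal. So, except with probability $(1-\zeta)^J\le e^{-q}$, fewer than $J$ passed phases are flat.

Assume also the event of Lemma 4. In a passed phase that is not flat, (4)–(6) give, for $j\in H$,

$$Zu_j\ge\tfrac34m_j-\tfrac\zeta2(1+\bar m)-\tfrac12\Big[(1+\tfrac1q)(m_j+\zeta)+\tfrac{8m_j}q+\zeta\Big]\ge-\zeta(2+\bar m)\ge-\zeta Z .$$

By (3), $\tilde u_j\ge-2\zeta$. Honest workers are thus struck only after flat phases, hence fewer than $J$ times.

A worker with $J$ strikes takes no part in later true phases. There it has $u_j=0$, so by (3) it receives no further strike. At most $nJ$ passed phases therefore give a strike, and at most $(n+1)J=O(q^8)$ are not regular. □

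**Theorem 1** (Wait-free convergence without asymptotic slowdown). *Under Assumptions 1–5 and condition (1), Omurtag is wait-free. For every nonempty $H$ and every adversary, the following hold together with probability $1-O(1/q)$.*

1. *(Agreement) All honest workers that decide receive the same model $\hat x$.*
2. *(Accuracy) This model satisfies $\|\nabla Q(\hat x)\|\le(1+1/q)\,\varepsilon$.*
3. *(Work) The work of the entire execution is at most $(2+O(1/q))\,K\Delta\sigma^2/\varepsilon^4$.*

*Proof.* Assume the events of Lemmas 3–5. Unmarked sums range over the passed phases, of which there are at most $E$. Each term uses the quantities of its own phase and the label of its true child.

**Step 1: the utility collected is bounded.** By (3), a kept phase has $U(w)>0$, and any other passed phase has $U(w)/Z\le2\zeta$. The inequalities of Lemma 1 telescope over the kept phases, so their utilities sum to at most $W/L\le q^{11}$. Since $Z\ge q^2$,

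$$\sum U(w)/Z\le q^9+2\zeta E .$$

**Step 2: no fixed weight vector does much better.** Fix $v\in[0,1]^n$. The next weight vector $w^+$ satisfies

$$\|w^+-v\|^2\le\|w-v\|^2-2\zeta\langle\tilde b,v-w\rangle+\zeta^2\|\tilde b\|^2,$$

and $\|\tilde b\|\le2\sqrt n$ by (3). Telescoping gives $\sum\langle\tilde b,v-w\rangle\le n/(2\zeta)+2n\zeta E$. By concavity and (3),

$$\frac{U(v)-U(w)}Z\le\langle b,v-w\rangle\le\langle\tilde b,v-w\rangle+n\zeta .$$

As $n\zeta E\le q^8$ and $n/\zeta\le q^7$, Step 1 yields $\sum U(v)/Z\le q^9+O(q^8)$.

If $U(v)\ge-Z$ in every passed phase, then Lemma 5 lets us remove the irregular phases from this sum:

$$\sum_{\text{regular}}U(v)/Z\le q^9+O(q^8).\tag{7}$$

We apply (7) to two vectors.

**Step 3: the true path is short.** Take $v=\mathbf 1_{[n]}/(2n)$. Since $\mathbf 1_{[n]}^\top B\mathbf 1_{[n]}\le n\operatorname{tr}B$,

$$U(v)\ge\frac1{2n}\Big(\sum_ja_j-\tfrac14\operatorname{tr}B\Big)\ge-Z .$$

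In a regular phase nobody is struck, so $u_j\ge-3\zeta$ for every $j$, Byzantine or not. This gives

$$a_j\ge m_j/4+B_{jj}/2-3\zeta Z,\qquad\text{and hence also}\qquad a_j\ge|a_j|-6\zeta Z .$$

Add three quarters of the first inequality to one quarter of the second, and sum over $j$. We obtain $\sum_ja_j-\frac14\operatorname{tr}B\ge X/8-4n\zeta Z$. Thus $U(v)/Z\ge X/(16nZ)-2\zeta$, and (7) gives

$$\sum_{\text{regular}}X/Z=O(q^{10}).\tag{8}$$

By (6), a regular phase has $X\ge1/2$, so $X/Z\ge1/(2q^2+1)$. There are therefore $O(q^{12})$ passed phases, which is fewer than $E$ because $q\ge q_0$.

Together with Lemmas 3 and 5, this shows that no honest worker gives up. Honest workers can thus decide only at a terminal true node, and there is at most one. By (3), its model has gradient norm at most $(1+2\zeta)\varepsilon$. This proves agreement and accuracy.

**Step 4: few honest replies are accepted.** Take $v=\mathbf 1_H$. By (4), (5) and $Z\ge2+\bar m$,

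$$U(\mathbf 1_H)\ge(1-\tfrac4q)\,m_H-\tfrac12(1+\tfrac1q)\,c_H-\tfrac12n\zeta Z\ge-Z .$$

In a regular phase, (6) improves this to $U(\mathbf 1_H)\ge(\frac12-\frac5q)\,c_H-n\zeta Z$. Then (7) gives

$$\sum_{\text{regular}}c_H/Z\le(2+O(1/q))\,q^9 .$$

Since $c_H\le1$ and $Z=q^2+X$, we have $c_H\le q^2c_H/Z+X/Z$. By (8) and Lemma 5,

$$\sum c_H\le(2+O(1/q))\,q^{11}+O(q^{10})+O(q^8).$$

At most one true phase is not passed. The number of accepted honest replies is therefore at most $L(1+\sum c_H)\le(2+O(1/q))W$, by (2).

**Step 5: the other honest requests are negligible.** Each worker has at most one unaccepted request per epoch. These number at most $nSE\le L$ in total. Audits account for at most $3nESr\le12W/q$ requests. □

**Remark 1** (Reading the bound). Fix $n$ and the problem constants, let $\varepsilon\to0$, and take the largest $q$ allowed by (1). The failure probability vanishes, and the work is at most $(2+o(1))W$.

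For an $\varepsilon$ that violates (1), one can enlarge the bounds $\sigma$ and $\Delta$ until (1) holds. The work is then at most

$$(2+O(1/q))\,W+O\big(q^{60}(\sigma^2+K\Delta)/\varepsilon^2+q^{120}\big).$$

**Anytime version.** Put $q_*=\lceil\max\{n,\nu,q_0\}\rceil$. For $k\ge1$, *stage* $k$ is a separate instance of Omurtag, started from $x_0$, with parameters

$$\varepsilon_k^2=2^{-k/2}q_*^{-60}\min\{\sigma^2,K\Delta\},\qquad q_k=\lfloor2^{k/120}q_*\rfloor .$$

These satisfy (1). A worker starts in stage $1$, and joins stage $k+1$ as soon as it decides in stage $k$.

Let $\hat x_T$ be an honest decision of highest stage at the time when the total work reaches $T$. If a bound $f$ is supplied, the server also publishes a model. Among the models decided by $f+1$ workers within one stage, it publishes one of highest stage. Both sequences start at $x_0$.

**Theorem 2** (Almost sure convergence). *Under Assumptions 1–5, the anytime version has the following properties against every adversary.*

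1. *It is worker-resilient for any number of Byzantine workers. Almost surely, the honest decisions agree in all but finitely many stages.*
2. *If at least one honest worker is live, then almost surely*
$$\limsup_{T\to\infty}\sqrt T\,\|\nabla Q(\hat x_T)\|^2\le\sqrt{8K\Delta\sigma^2}.$$
3. *It is server-resilient if at most $f$ workers are Byzantine and at least $f+1$ honest workers are live. This covers $n\ge2f+1$ with arbitrary finite delays.*

*Proof.* Theorem 1 applies to each stage, since an adversary can simulate the other stages. As $\sum_k1/q_k<\infty$, the Borel–Cantelli lemma shows that, almost surely, its conclusions hold in all but finitely many stages. Every live worker decides in every stage. This proves the first claim.

Every stage has finite work, even if it fails. Put $W_k=K\Delta\sigma^2/\varepsilon_k^4$, so that $W_{k+1}=2W_k$. Let $k$ be the stage of $\hat x_T$, which tends to infinity with $T$. All honest requests so far belong to stages at most $k+1$. Hence

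$$T\le(2+o(1))\sum_{i\le k+1}W_i\le(8+o(1))\,W_k .$$

Since $\|\nabla Q(\hat x_T)\|\le(1+o(1))\,\varepsilon_k$, the second claim follows.

For the third claim, any model decided by $f+1$ workers is an honest decision. In every sufficiently late stage, $f+1$ live honest workers eventually decide the same model. The stage of the published model thus tends to infinity, and its gradient tends to zero. □

## 4. Lower Bounds

Our results have two restrictions: a single published model needs an honest majority, and the fault-free work bound needs $\varepsilon$ to be small compared with a power of $1/n$. Neither can be removed.

**Theorem 3** (Limits of resilience). *Let $n\ge2$, $\nu\ge3$, $D=\infty$ and $K\Delta\ge2\varepsilon^2$.*

1. *If $n\le2f$, no scheme is server-resilient against $f$ Byzantine workers, even if all workers are live.*
2. *Suppose that a wait-free scheme has the following guarantee for every admissible problem, every $H$ and every adversary: with probability at least $9/10$, its work is at most $T$ and every honest decision has gradient norm at most $\varepsilon$. Then $T\ge n\sigma^2/(5\varepsilon^2)$.*

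*In particular, work $O(W)$ is possible only if $K\Delta/\varepsilon^2=\Omega(n)$.*

*Proof.* Take $d=1$, $x_0=0$ and $Q_\pm(x)=\frac K2(x\mp2\varepsilon/K)^2$, with Gaussian noise of variance $\sigma^2$. Both problems satisfy our assumptions, and their gradients differ everywhere by $4\varepsilon$. Replies are delivered in round-robin order.

For the first claim, split the workers into two nonempty groups of size at most $f$. One group answers according to $Q_+$ and the other according to $Q_-$. Either group could be the honest one, but the two gradients cannot both tend to zero along the published sequence.

For the second claim, let $P$ be the law of the execution in which all workers are honest for $Q_+$. Let $P_j$ be the law when only $j$ is honest, the cost is $Q_-$, and the other workers still answer according to $Q_+$. Stop both executions just before the total number of requests would exceed $T$.

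Choose $j$ that receives at most $T/n$ requests in expectation under $P$. The chain rule for relative entropy gives

$$\mathrm{KL}(P\,\|\,P_j)\le\frac Tn\cdot\frac{8\varepsilon^2}{\sigma^2}.$$

The $\varepsilon$-stationary points of $Q_+$ are positive, and those of $Q_-$ are negative. So the event that $j$ has decided a positive number has probability at least $9/10$ under $P$ and at most $1/10$ under $P_j$. By data processing, $\mathrm{KL}(P\|P_j)\ge0.8\ln9>8/5$. □

## 5. Related Work and Concluding Remarks

To our knowledge, Omurtag is the first wait-free SGD scheme that gives all honest workers a common model with neither trusted data nor an honest majority.

**Asynchronous Byzantine SGD.** Damaskinos et al. (2018) argue that a resilient scheme must refuse long runs of gradients from one worker. Their argument treats every accepted gradient as an irreversible change to a single model, so it does not apply to a server that forks and rolls back. They also regard the loss of a fraction $f/n$ of the workers' updates as unavoidable. By Theorem 1, the overhead relative to the classical SGD bound can tend to zero.

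Yang & Li (2023) aggregate over buffers that must all be filled. Dahan & Levy (2024) obtain vanishing error for convex costs. They assume that fewer than half of the updates are Byzantine, that each worker's delays vary by a bounded factor, and that arrivals are independent of the samples.

The closest recent work is Throttle (Otsuka et al., 2026), which handles nonconvex costs and allows flooding. It assumes $f<n/2$ and bounded stochastic gradients, and its rounds end only when every worker has reported. Its bound retains error terms caused by the Byzantine workers. Omurtag has none of these restrictions, although Throttle is much simpler to run.

**Byzantine majorities.** Zeno++ (Xie et al., 2020) and ByGARS (Regatti et al., 2020) tolerate many attackers by using trusted data at the server. Without such data, one can return a list of answers (Charikar et al., 2017). Liu et al. (2024) do so for strongly convex federated learning, with one training worker and a global vote in each round, and with a residual error.

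One output per participant appears in Qiao (2018), Jin et al. (2019) and Werner et al. (2023), and Sattler et al. (2021) split clients recursively. These works do not combine exact agreement with a fault-free bound on the total work under arbitrary schedules.

**Borrowed ideas.** Collecting the first $M$ fresh gradients from whichever workers deliver them is the rule of Rennala SGD (Tyurin & Richtárik, 2023). Scoring updates by estimated descent comes from the Zeno line of work, and learning one weight per worker is the idea of ByGARS. Removing workers on the basis of their history goes back at least to Alistarh et al. (2018). Step 2 of Theorem 1 is the regret analysis of Zinkevich (2003).

Random thresholds that make independent estimates lead to the same decision are a tool of replicable learning (Impagliazzo et al., 2022). Exponential radii come from probabilistic metric decompositions (Bartal, 1996), and charging ambiguous trials to misses resembles the sparse vector technique (Dwork & Roth, 2014). Wait-freedom is a standard notion (Herlihy, 1991), and permanent forks recall fork consistency (Mazières & Shasha, 2002).

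**Limitations and open problems.** Since $n^2\le\min\{M,r\}$, the server spends $O(d)$ amortized arithmetic per reply. However, it stores all past phases so that late workers can audit them, and it needs bounds on the problem constants.

We match the classical SGD bound, but we do not prove that this bound is optimal under our assumptions. The $\Omega(W)$ lower bound of Arjevani et al. (2023) uses noise whose fourth moment grows as $\varepsilon\to0$.

We have not optimized the exponent in (1). Theorem 3 requires $K\Delta/\varepsilon^2$ to be at least of order $n$, while Theorem 1 uses order $n^{60}$. Finding the true threshold is the main open problem.

# Supplementary Material

## Proof of Lemma 4

We use the following inequality of Dubins & Savage (1965). Let $R_1,R_2,\dots$ be adapted real random variables with conditional means zero and finite conditional variances $v_1,v_2,\dots$. Then, for all $\alpha,\beta>0$,

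$$\Pr\Big(\exists t:\ \sum_{i\le t}R_i\ge\alpha+\beta\sum_{i\le t}v_i\Big)\le\frac1{1+\alpha\beta}.\tag{9}$$

Condition on the past at the creation of a true node. We show that its phase closes and violates (4) or (5) with probability $O(q^{-15})$. A union bound over the $E=q^{13}$ depths then proves the lemma.

**Decomposition.** The *noise* of an honest request in epoch $s$ is its reply minus $\nabla_s$. We order the noises by the time at which the request is *issued*. The existence, recipient and query point of a request are fixed before its sample is drawn. In this order the noises are therefore martingale differences, whatever the adversary does afterwards.

An epoch has at most $M+n\le2M$ honest requests. We pad each epoch to $2M$ terms with zeros, and do the same for epochs that are never reached or never finished.

For $j\in H$, let $N_{sj}$ be the sum of the noises of all requests issued to $j$ in epoch $s$. At most one of these requests is not accepted. Let $e_{sj}$ be its noise, or zero if there is none. Then

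$$y_{sj}=k_{sj}\nabla_s+N_{sj}-e_{sj}.\tag{10}$$

The adversary can bias $e_{sj}$, so we bound it in norm. Let $\mu_s$ be the largest norm of an honest noise in epoch $s$, and put $\mu^2=\frac1S\sum_s\mu_s^2$. Then $\|e_{sj}\|\le\mu_s$, and

$$\mathbb E\mu^4\le\frac1S\sum_s\mathbb E\mu_s^4\le2M\nu\sigma^4 .$$

By Markov's inequality and (2), except with probability $2q^{-15}$,

$$\mu^2\le q^8\sqrt M\,\sigma^2\le q^{-21}M\sigma^2.\tag{11}$$

**Proof of (4).** By (10),

$$a_j-m_j=\frac1{L\varepsilon^2}\sum_s\langle\nabla_s,N_{sj}\rangle-\frac1{L\varepsilon^2}\sum_s\langle\nabla_s,e_{sj}\rangle .$$

The first term is a sum of conditionally centered variables, one per request. In a closed phase, their conditional variances add up to at most

$$\frac{2M\sigma^2}{L^2\varepsilon^4}\sum_s\|\nabla_s\|^2=\frac{2\sigma^2\bar m}{L\varepsilon^2}\le\frac{2q^2\bar m}S .$$

Apply (9) to their negatives, with $\alpha=\zeta/4$ and $\beta=\zeta S/(8q^2)$. The first term is at least $-\zeta(1+\bar m)/4$, except with probability $32q^2/(\zeta^2S)=O(q^{-37})$.

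By Cauchy–Schwarz, (11) and (2), the second term has absolute value at most

$$\frac{\mu\sqrt{\bar m}}{M\varepsilon}\le q^{-19/2}\sqrt{\bar m}\le\zeta(1+\bar m)/4 .$$

A union bound over $j\in H$ gives (4).

**Proof of (5).** Fix $A$ as in (5), and put $N_s=\sum_{j\in A}N_{sj}$. A request to a worker of $A$, with noise $z$, changes the squared norm of the current partial sum $N$ of its epoch by $2\langle N,z\rangle+\|z\|^2$. This increment has conditional mean at most $\sigma^2$. All other increments are zero.

Since $\mathbb E\|N\|^2\le2M\sigma^2$ and $\nu\le M$, each of the $2MS$ increments has second moment at most

$$8\sigma^2\,\mathbb E\|N\|^2+2\nu\sigma^4\le18M\sigma^4 .$$

The sum of the conditionally centered increments therefore has variance at most $36L^2\sigma^4/S$. In a closed phase, the workers of $A$ receive at most $Lc_A+nS$ requests. By Chebyshev's inequality, except with probability $576/(\zeta^2S)=O(q^{-39})$,

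$$\frac1{L\sigma^2}\sum_s\|N_s\|^2\le c_A+\frac nM+\frac\zeta4 .$$

For the other two terms of (10), the bound $\sum_jk_{sj}\le M$, together with (2) and (11), gives

$$\frac1{L\sigma^2}\sum_s\Big\|\sum_{j\in A}k_{sj}\nabla_s\Big\|^2\le\frac{M\varepsilon^2}{\sigma^2}\,m_A\le\frac{2m_A}{q^2},\qquad\frac1{L\sigma^2}\sum_s\Big\|\sum_{j\in A}e_{sj}\Big\|^2\le\frac{n^2\mu^2}{M\sigma^2}\le q^{-19}.$$

We combine the three bounds using $\|x+y+z\|^2\le(1+1/q)\|x\|^2+2(1+q)(\|y\|^2+\|z\|^2)$:

$$\mathbf 1_A^\top B\mathbf 1_A\le\Big(1+\frac1q\Big)\Big(c_A+\frac nM+\frac\zeta4\Big)+2(1+q)\Big(\frac{2m_A}{q^2}+q^{-19}\Big)\le\Big(1+\frac1q\Big)c_A+\frac{8m_A}q+\zeta .$$

A union bound over the at most $n+1$ sets $A$ completes the proof. □
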